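# Automata and Determinants: The Steady-State Structure of Smooth Nonlinear PSRs of Finite POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear predictive state representation (PSR) can be exponentially smaller than any POMDP for the same system. We determine the form this compression must take. Consider any finite POMDP whose predictions are smooth or semialgebraic functions of $m$ core predictions. In the steady state, its predictive state almost surely consists of a node of a countable automaton and a point on a flag variety of dimension at most $m$. The point can be stored as a matrix of order at most $\max(1,5m)$ that is updated *linearly*, and predictions are recovered from minors of this matrix. We also identify exactly which flag varieties occur.

If the POMDP is mixing and its matrices are invertible, the automaton has one node. In that case a single (inefficient) predictor has regret $O(|\mathcal A||\mathcal O|(m+1)^2\log L)$ over $L$ steps, plus a system-dependent constant, however many hidden states there are.

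## 1 Introduction

A PSR describes the state of a dynamical system by the predicted outcomes of a few experiments, called core tests. If all other predictions must be linear in these, the number of core tests needed is the rank of a matrix [2, 4, 5]. If they may be nonlinear, far fewer tests can suffice.

Rudary and Singh [1], building on Rivest and Schapire [3], showed this for deterministic systems. Their PSR for a $k$-bit register has $k+1$ tests where a POMDP needs $2^k$ states. They noticed that its update is linear although its predictions are not, and they left stochastic systems open. Later work proposed particular stochastic families, such as linear-Gaussian and exponential-family PSRs [6, 7]. We ask the converse question: if a stochastic system has a small nonlinear PSR, what must the system look like?

We answer this for the steady states of all finite POMDPs, for exact PSRs with smooth or semialgebraic prediction functions. The state has three ingredients: a variable-length history window, an index that is permuted as time passes, and a point on a flag variety. The registers of [1] are the case in which the variety is a point. An uncompressed belief state is the case in which it is a whole projective space. Between them lie products, powers, determinants and their relatives, and there are no other possibilities. The linear update seen in [1] turns out to be available for the continuous part of every such system.

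We first set up the linear algebra of predictive states and find the shape of the state space. We then construct the linear update, draw consequences for mixing systems with invertible matrices, and show that our list of varieties is exact.

## 2 Systems and Their Predictive States

**POMDPs** Let $\mathcal S,\mathcal A,\mathcal O$ be finite sets of states, actions and observations, and let $\Sigma=\mathcal A\times\mathcal O$. A POMDP has an initial belief $b_0$ and nonnegative matrices $T_\sigma$, $\sigma\in\Sigma$, such that $\sum_oT_{ao}$ is row-stochastic for each $a$. This includes the form $T_{ao}=T^aO^{a,o}$ used in [1].

Histories and s-tests are words over $\Sigma$, and $\phi$ is the empty word. For $h=\sigma_1\cdots\sigma_\ell$ put
$$T_h=T_{\sigma_1}\cdots T_{\sigma_\ell},\qquad u(h)=T_h\mathbf 1,\qquad p(h)=b_0^\top u(h).$$
When $p(h)>0$, the prediction for $t$ is $p(t|h)=p(ht)/p(h)$.

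**PSRs** We allow a core test to be any finite linear combination of s-tests, which covers the e-tests of [1]. For a function $x$ on words and a list $Q$ of $m$ such tests, $Q(x)\in\mathbb R^m$ denotes their values on $x$. The list is a PSR if there are functions $f_t$ with
$$p(t|h)=f_t\big(Q(p(\cdot|h))\big)$$
for all $t$ and all possible $h$. We call the PSR *regular* if one of the following holds:

- Every $f_t$ is $C^\infty$ near the closure of the set of prediction vectors.
- Every $f_t$ is semialgebraic. Polynomials, rational functions and ReLU networks are examples.

Some such condition is needed. There are only countably many histories, so one generic combination of tests already distinguishes all reachable predictive states.

**Steady states** Let $\bar T=|\mathcal A|^{-1}\sum_\sigma T_\sigma$. A *steady state* is the stationary distribution $\pi$ of $\bar T$ on a closed communicating class reachable from $b_0$. Every finite POMDP has one, and we fix one from now on. Under uniformly random actions it defines a stationary ergodic process $(\sigma_s)_{s\in\mathbb Z}$, to which "almost surely" will refer.

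Put $x_0(t)=\pi^\top u(t)$. Define operators on functions of words by $(M_hx)(t)=x(ht)$, so that $M_{hh'}=M_{h'}M_h$. Let
$$V=\operatorname{span}\{M_hx_0:h\in\Sigma^*\},\qquad N=\dim V\le|\mathcal S|.$$
Thus $N$ is the size of a minimal linear PSR for the steady state. Unless we say otherwise, $M_h$ acts on $V$. Write $\bar M=|\mathcal A|^{-1}\sum_\sigma M_\sigma$.

**Lemma 1** *For every $x\in V$,*
$$\lim_{L\to\infty}\frac1L\sum_{\ell<L}\bar M^\ell x=x(\phi)\,x_0. \tag{1}$$
*If $x\ne0$, the vectors $M_hx$ span $V$.*

**Proof** Write $x=b^\top u(\cdot)$ with $b$ supported on the class of $\pi$. Then $\bar M^\ell x=b^\top\bar T^\ell u(\cdot)$, and (1) is the ergodic theorem for finite Markov chains. If $x(h)\neq0$, apply (1) to $M_hx$. It shows that the invariant subspace generated by $x$ contains $x_0$, and so is $V$. □

Let $h_s=\sigma_{-s}\cdots\sigma_{-1}$ and $x_h=M_hx_0/x_0(h)$. The vectors $x_{h_s}$ form a bounded martingale. Their limit $\xi$ is the *predictive state given the infinite past*. Write $\xi_s$ for the same object at time $s$. Almost surely,
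$$\xi_s(\sigma_s)>0\quad\text{and}\quad \xi_{s+1}=M_{\sigma_s}\xi_s/\xi_s(\sigma_s).$$

Let $\mathcal R$ be the set of rank-one operators that are limits of scalar multiples of operators $M_h$. We write $\xi\otimes\eta$ for the operator $x\mapsto\eta(x)\xi$.

**Lemma 2** *Almost surely, a subsequence of $M_{h_s}/x_0(h_s)$ converges to an operator $\xi\otimes\eta\in\mathcal R$. Here $\eta(x_0)=1$, and $\eta$ is nonnegative on the nonnegative functions in $V$.*

**Proof** Fix a word $v$ and put $r_s(v)=x_0(vh_s)/x_0(h_s)$. This is $|\mathcal A|^{|v|}$ times the conditional probability that $v$ precedes $h_s$, so it is bounded. The operator $M_{h_s}/x_0(h_s)$ maps $M_vx_0$ to $r_s(v)x_{vh_s}$, read as zero when $r_s(v)=0$. Moreover,
$$\mathbb E\big[r_s(v)\|x_{vh_s}-x_{h_s}\|\big]\le|\mathcal A|^{|v|}\,\mathbb E\|x_{h_{s+|v|}}-x_{h_s}\|\to0.$$
Take $N$ words $v$ for which the $M_vx_0$ form a basis. Along a subsequence, the quantity inside the left expectation tends to zero almost surely for all of them. Along a further subsequence each $r_s(v)$ converges.

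The limiting operator maps each basis vector to a multiple of $\xi$, and it maps $x_0$ to $\xi$. Evaluation at $\phi$ gives $\eta(x)=\lim x(h_s)/x_0(h_s)$, which proves nonnegativity. □

## 3 The Shape of the State Space

We use two standard facts about algebraic groups [8, 9].

First, the Zariski closure of a semigroup of invertible matrices, taken in the general linear group, is a group. Its identity component, marked by $^\circ$, is normal and has finite index.

Second, suppose a connected complex algebraic group $H^\circ\subseteq GL(W)$ contains the scalars and acts irreducibly. Then $H^\circ=\mathbb C^*\rho(\mathbf G)$, where $\mathbf G$ is simply connected and semisimple and $\rho$ is irreducible with finite kernel. The group has exactly one closed orbit $X$ in the projective space of $W$, namely the orbit of the highest weight line. This is a *flag variety*. It is smooth and irreducible, and it is a product of positive-dimensional flag varieties, one for each simple factor of $\mathbf G$.

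We write $\hat X\subseteq W$ for the closed cone over $X$, and $\hat X^*$ for the corresponding cone in the dual space. Each spans its space, and each is preserved by every matrix that normalizes $H^\circ$.

Our operators need not be invertible, so we must first find a group. Choose a word $w$ for which $M_w$ has the least nonzero rank, and let $U=M_wV$. By minimality, every $M_h$ is either zero or injective on $U$. Let $\Gamma_U=\{M_h|_U:M_hU=U\}$.

**Lemma 3** *There is a decomposition $U=V_1\oplus\dots\oplus V_c$ whose summands are permuted transitively by $\Gamma_U$, with the following properties. Let $\Gamma=\{M_h|_{V_1}:M_hV_1=V_1\}$ and $W=V_1\otimes\mathbb C$, and let $H$ be the Zariski closure of $\mathbb C^*\Gamma$ in $GL(W)$. Then $H^\circ$ is irreducible, and some element of $\Gamma$ has a simple, strictly dominant eigenvalue.*

**Proof** Each $M_wM_v|_U$ is zero or belongs to $\Gamma_U$. For $0\ne x\in U$, Lemma 1 shows that the vectors $M_wM_vx$ span $U$. So $\Gamma_U$ is irreducible.

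Take $R\in\mathcal R$. By Lemma 1 there are words $v,v'$ with $M_wM_{v'}RM_v|_U\neq0$. This rank-one operator is a limit of multiples of elements of $\Gamma_U$.

Let $G$ be the real Zariski closure of $\Gamma_U$. Then $\Gamma_U$ meets every coset of $G^\circ$, and $\Gamma_U\cap G^\circ$ is Zariski dense in $G^\circ$. Pass to a subsequence lying in one coset and multiply by a fixed element of $\Gamma_U$. This gives a rank-one limit $R_0$ of multiples of elements of $\Gamma_U\cap G^\circ$. In particular $R_0$ lies in the algebra spanned by $G^\circ$.

By Clifford's theorem, $U$ is a direct sum of irreducible $G^\circ$-modules, and $G$ permutes the isotypic components transitively. Let $V_1$ be a summand on which $R_0$ is nonzero. No other summand is isomorphic to $V_1$, since $R_0$ would then have rank at least two. So all the isotypic components $V_1,\dots,V_c$ are irreducible.

An irreducible algebra containing a rank-one operator is the full matrix algebra. Hence $G^\circ$ acts irreducibly on $W$. Its restriction to $V_1$ is Zariski connected and lies in $H$, so it lies in $H^\circ$.

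Finally, irreducibility lets us multiply $R_0|_{V_1}$ by an element of $\Gamma$ so that the trace becomes nonzero. Every operator near a rank-one operator of nonzero trace has a simple, strictly dominant eigenvalue. □

Let $X$ be the flag variety of $H^\circ$, and put
$$d=\dim X.$$

Now define an automaton whose nodes $i$ are the nonzero subspaces $V_i=M_hV_1$. These include $V_1,\dots,V_c$. Let $i\cdot\sigma$ be the node $M_\sigma V_i$, undefined if this space is zero. Each $M_\sigma$ is zero or injective on each $V_i$.

A path that ends with the word $w$ ends at one of the nodes $1,\dots,c$, because $M_wM_h|_U$ is always zero or in $\Gamma_U$. By Lemma 1 such a path leaves every node. So the automaton is strongly connected.

For each node $i$, fix a word leading to it from node $1$, and let $J_i:V_1\to V_i$ be the resulting isomorphism. Put $\hat X_i=J_i\hat X$. Whenever $i\cdot h$ is defined,
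$$J_{i\cdot h}^{-1}M_hJ_i\in H. \tag{2}$$
Indeed, if $v$ leads from $i\cdot h$ back to node $1$, this operator equals $(M_vJ_{i\cdot h})^{-1}(M_vM_hJ_i)$, and both bracketed operators are in $\Gamma$.

**Lemma 4** *Let $x\otimes\eta\in\mathcal R$. Then $M_wx\in\hat X_j$ for some $j\le c$, and $\eta J_i\in\hat X^*$ for every node $i$.*

**Proof** Suppose $v,v'$ are words for which
$$R=M_wM_{v'}(x\otimes\eta)M_v|_{V_1}\ne0.$$
Along a subsequence, the words approximating $R$ lead from node $1$ to a fixed node $j\le c$. By (2), $J_j^{-1}R$ is a limit of elements of $H$. It therefore preserves the closed cones $\hat X$ and $\hat X^*$. These cones span, and the operator has rank one, so
$$M_wM_{v'}x\in\hat X_j,\qquad \eta M_v|_{V_1}\in\hat X^*.$$
For the first claim, we may assume $M_wx\neq0$. Take $v'=\phi$ and choose $v$ by Lemma 1. For the second, we may assume $\eta J_i\ne0$. Take for $v$ the word defining $J_i$ and choose $v'$ by Lemma 1. □

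**Theorem 1** *For every steady state of every finite POMDP, the following hold.*

1. *Each $M_\sigma$ either annihilates $\hat X_i$ or maps it isomorphically onto $\hat X_{i\cdot\sigma}$.*
2. *Almost surely there are nodes $i_s$, determined by the past, with $\xi_s\in\hat X_{i_s}$ and $i_{s+1}=i_s\cdot\sigma_s$ for all $s$.*
3. *The node $i_s$ is determined by the history since the last occurrence of $w$, together with an index in $\{1,\dots,c\}$. Between occurrences of $w$, the index undergoes a permutation that depends only on the intervening word.*

**Proof** Part 1 follows from (2). Since $M_w\neq0$, some word containing $w$ has positive probability. By ergodicity, $w$ almost surely occurs arbitrarily far in the past.

Just after an occurrence, Lemmas 2 and 4 place $\xi_s$ in $\hat X_j$ for some $j\le c$. This $j$ is unique because the sum in Lemma 3 is direct. Set $i_s=j$ and follow the automaton from there. The transitions are defined because $M_{\sigma_s}\xi_s\ne0$. At the next occurrence we reach a node in $\{1,\dots,c\}$ whose space contains the predictive state, so the two definitions agree. The intervening word acts as an element of $\Gamma_U$, which gives part 3. □

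### 3.1 A regular PSR needs at least $d$ tests

The states that actually occur may form a thin fractal subset of $X$, so it is not obvious that $d$ numbers are needed to describe them. Let $K$ be the closure of the set of functions $p(\cdot|h)$ under pointwise convergence, and let $\Lambda=K\cap\hat X$.

**Lemma 5** *The set $\Lambda$ is compact and is preserved by $\Gamma$ up to normalization. Its image in $X$ is Zariski dense.*

**Proof** Each $x\in K$ satisfies $x(\phi)=1$ and $0\le x(ht)\le x(h)$. If $M_hx\ne0$, then $M_hx/x(h)\in K$. This gives the first sentence.

We next show that $K$ meets $V$. Some possible history leads to a belief $b$ that gives positive mass to a state $j$ in the support of $\pi$. Under random actions, the law of the future from $j$ is absolutely continuous with respect to the laws from $b$ and from $\pi$. The Blackwell–Dubins theorem [10] says that if $P'\ll P$, their conditional laws of the future merge in total variation, $P'$-almost surely. So along some trajectory the predictions made from $b$ and from $\pi$ merge. Any limit point is an element $x\in K\cap V$.

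Take $\xi\otimes\eta$ as in Lemma 2, with $\xi$ in some $\hat X_i$. Choose $v$ with $\eta(M_vx)\ne0$. Along the subsequence of that lemma, the normalizations of $M_{h_s}M_vx$ converge to $\xi$. Hence $\xi\in K$. Following a path to node $1$ shows that $\Lambda\neq\emptyset$.

The Zariski closure of $\Lambda$ in $X$ is preserved by $\Gamma$, hence by $H$. Since $H$ is transitive on $X$, this closure is $X$. □

**Theorem 2** *If a finite POMDP has a regular PSR with $m$ core tests, then $d\le m$ for each of its steady states.*

**Proof** Suppose first that the $f_t$ are semialgebraic. Choose finitely many s-tests whose values are coordinates on $V$. Their predictions range over a semialgebraic set of dimension at most $m$. Its Zariski closure has the same dimension and contains $\Lambda$. Lemma 5 gives $d\le m$.

Now suppose the $f_t$ are smooth. By continuity, $x(t)=f_t(Q(x))$ on $K$. We may assume $d>0$.

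Take $\gamma\in\Gamma$ with a simple, strictly dominant eigenvalue. Let $x_*$ be its eigenvector and $E\subset V_1$ the invariant complement. Some point of $\Lambda$ lies outside $E$, and its iterates converge projectively to $x_*$. So we may take $x_*\in\Lambda$.

Use the chart $z\mapsto[x_*+z]$, $z\in E$. In this chart $\gamma$ is an invertible linear map $B$ with spectral radius less than some $\theta<1$. The part of $\Lambda$ in the chart is a set $\Lambda_0$ with $B\Lambda_0\subseteq\Lambda_0$.

Fix $t$. Let $F(z)=x(t)-f_t(Q(x))$, where $x$ is $x_*+z$ normalized so that $x(\phi)=1$. Near $0$, the function $F$ is smooth and vanishes on $\Lambda_0$. Choose $\ell\ge1$ so large that $\kappa=\theta^{\ell+1}$ is smaller than the modulus of every eigenvalue of $B$. If $P$ is the Taylor polynomial of $F$ of degree $\ell$, then
$$P(B^sz)=O(\kappa^s)\qquad(z\in\Lambda_0,\ s\to\infty).$$

Composition with $B$ is a linear operator on polynomials of degree at most $\ell$. Let $P_1$ be the component of $P$ in the generalized eigenspaces whose eigenvalues have modulus greater than $\kappa$. For $z\in\Lambda_0$, the sequence $P_1(B^sz)$ is an exponential polynomial in $s$ whose bases all have modulus greater than $\kappa$. It is also $O(\kappa_1^s)$ for every $\kappa_1>\kappa$, so it is identically zero.

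Thus $P_1$ vanishes on $\Lambda_0$. By Lemma 5 it vanishes on the part of $X$ in the chart. Composition with $B$ preserves degrees, and its eigenvalues on linear forms are those of $B$. Hence $P_1$ and $F$ have the same differential at $0$, and this differential vanishes on the tangent space of $X$ at $x_*$.

In the normalization $x(\phi)=1$, this says that every tangent vector $\zeta$ satisfies $\zeta(t)=Df_t\,Q(\zeta)$ for every $t$. So $Q$ is injective on a space of dimension $d$. □

## 4 A Linear Update for Stochastic Systems

The cones $\hat X_i$ lie in a space whose dimension can be enormous compared with $d$. We now replace that space by a small one.

For a complex $n\times n$ matrix $Z$, let $\det_kZ$ be its leading $k\times k$ minor. Given exponents $e_k\ge0$, put
$$\Delta(Z)=\prod_{k:\,e_k>0}|{\det}_kZ|^{e_k}.$$
A *determinantal model of order $n$* consists of these exponents, a deterministic automaton over $\Sigma$, an $n\times n$ matrix $A_{i,\sigma}$ for each transition, and an $n\times n$ matrix $C_i$ for each node. Its state is a pair $(i,Z)$, and its update is
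$$(i,Z)\ \longmapsto\ (i\cdot\sigma,\ A_{i,\sigma}Z). \tag{3}$$
Let $A_{i,v}$ be the product of the matrices along the path $v$ from $i$, with later factors on the left. The model's prediction for an s-test $t$ is
$$\frac{\Psi(i\cdot t,\ A_{i,t}Z)}{\Psi(i,Z)},\qquad\text{where}\quad
\Psi(i,Z)=\lim_{L\to\infty}\frac1L\sum_{|v|<L}|\mathcal A|^{-|v|}\,\Delta(C_{i\cdot v}A_{i,v}Z). \tag{4}$$
Undefined paths contribute zero. The function $\Psi$ is the normalizer that turns the weights $\Delta$ into probabilities, and it has no parameters of its own.

Table 1 lists the standard data on simple groups that we need [9]. Each representation in it is preserved, up to isomorphism, by all automorphisms of its group.

Table 1: Simple groups and small representations.

| type | least dimension of a flag variety | dimension of group | representation (dimension) |
|---|---|---|---|
| $A_r$ | $r$ | $r(r+2)$ | standard plus dual ($2r+2$) |
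| $B_r\ (r\ge2)$, $C_r\ (r\ge3)$ | $2r-1$ | $r(2r+1)$ | standard ($2r+1$, $2r$) |
| $D_r\ (r\ge5)$ | $2r-2$ | $r(2r-1)$ | standard ($2r$) |
| $D_4,G_2,F_4,E_6,E_7,E_8$ | $6,5,15,16,27,57$ | $28,14,52,78,133,248$ | adjoint |

**Lemma 6** *We have $\dim H\le(d+1)^2$. There are also an order $n\le\max(1,5d)$, exponents $e_k$, and a relation "$Z$ represents $x$" such that:*

1. *Every nonzero $x\in\hat X$ is represented by some $n\times n$ matrix.*
2. *For each $\gamma\in H$ there is a matrix $A$ such that $AZ$ represents $\gamma x$ whenever $Z$ represents $x$.*
3. *For each $y\in\hat X^*$ there is a matrix $C$ such that $\Delta(CZ)=|y(x)|$ whenever $Z$ represents $x$.*

**Proof** If $d=0$, then $W$ is a line, and we take $n=1$ and $\Delta(Z)=|Z|$. Assume $d>0$.

Let $\tau$ be the direct sum of the representations in Table 1, one for each simple factor of $\mathbf G$, and let $n$ be its dimension. A factor that contributes $d'$ to $d$ contributes at most $5d'$ to $n$ and at most $d'(d'+2)$ to $\dim\mathbf G$. This proves both numerical bounds.

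*The exponents.* Fix a maximal torus and a Borel subgroup containing it. Let $\lambda$ be the highest weight of $\rho$ and $x_+$ a highest weight vector. Let $y_+$ be the functional with $y_+(x_+)=1$ that vanishes on the other weight spaces.

On each simple factor, the trace form of $\tau$ is a positive multiple of the Killing form. Let $z$ be the element of the Cartan subalgebra dual to $\lambda$ under the trace form. It is real and dominant. Order a weight basis for $\tau$ so that its weights satisfy $\mu_1(z)\ge\dots\ge\mu_n(z)$. Put $e_k=\mu_k(z)-\mu_{k+1}(z)$ for $k<n$, and $e_n=0$. Since $\sum_k\mu_k=0$,
$$\sum_ke_k(\mu_1+\dots+\mu_k)=\sum_k\mu_k(z)\mu_k=\lambda. \tag{5}$$

We claim that
$$\Delta(\tau(g))=|y_+(\rho(g)x_+)|\qquad(g\in\mathbf G). \tag{6}$$
A dense set of elements factor as $g=g_-g_0g_+$, with $g_0$ in the torus and $g_\pm$ in the two opposite maximal unipotent subgroups. For these the right side is $|\lambda(g_0)|$. If $e_k>0$, dominance of $z$ makes $\tau(g_+)$ block upper triangular and $\tau(g_-)$ block lower triangular at position $k$. Their diagonal blocks have determinant one. So $\det_k\tau(g)$ is the value of the character $\mu_1+\dots+\mu_k$ at $g_0$. Equation (5) and continuity now give (6).

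*The relation.* Say that $Z$ represents $x$ if
$$x=a\rho(g)x_+,\qquad Z=\tau(g)D,$$
where $a\neq0$, $D$ commutes with $\tau(z)$, and $\Delta(D)=|a|$. Such a matrix $D$ is block diagonal at every $k$ with $e_k>0$, so $\Delta(Z'D)=\Delta(Z')\Delta(D)$ for all $Z'$.

The function $\Delta$ is homogeneous of positive degree, so scalar matrices $D$ prove part 1. For part 3, write $y=a'y_+\rho(g')$ and take $C=\beta\tau(g')$ with $\Delta(\beta I)=|a'|$. Then apply (6).

*The update.* Conjugation by $\gamma\in H$ is an automorphism of the Lie algebra of $\mathbf G$. Pairs consisting of a Borel subalgebra and a Cartan subalgebra inside it are all conjugate. So $\gamma=\rho(g')\gamma_0$, where $\gamma_0$ normalizes our pair.

Let $\vartheta$ be the automorphism of $\mathbf G$ induced by $\gamma_0$. We have $\gamma_0x_+=a'x_+$ for some $a'\neq0$, so $\vartheta$ preserves $\lambda$. Also $\tau\circ\vartheta\cong\tau$, so $\vartheta$ preserves the trace form and fixes $z$.

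Choose $A_0$ with $A_0\tau(g)A_0^{-1}=\tau(\vartheta g)$ for all $g$. It commutes with $\tau(z)$, and we scale it so that $\Delta(A_0)=|a'|$. With $A=\tau(g')A_0$,
$$\gamma x=aa'\rho(g'\,\vartheta g)x_+,\qquad AZ=\tau(g'\,\vartheta g)\,A_0D.$$
This proves part 2. □

**Theorem 3** *Suppose a finite POMDP has a regular PSR with $m$ core tests. Each of its steady states has a determinantal model of order at most $\max(1,5m)$, on the automaton of Theorem 1, with the following property. For almost every infinite past there is a state $(i,Z)$ for which (4) gives the exact prediction of every s-test. This remains true under the update (3) along every possible continuation.*

**Proof** Fix one functional $\eta$ from Lemma 2. Apply Lemma 6 to the operators $J_{i\cdot\sigma}^{-1}M_\sigma J_i\in H$ to obtain the $A_{i,\sigma}$. Apply it to the functionals $\eta J_i\in\hat X^*$ to obtain the $C_i$. Theorem 2 bounds the order.

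Let $x\in\hat X_i$ be a nonzero nonnegative function, and let $Z$ represent $J_i^{-1}x$. For every word $v$,
$$\Delta(C_{i\cdot v}A_{i,v}Z)=|\eta(M_vx)|=\eta(M_vx). \tag{7}$$
By (1), $\Psi(i,Z)=x(\phi)\eta(x_0)=x(\phi)$. The same argument applied to $M_tx$ gives $\Psi(i\cdot t,A_{i,t}Z)=x(t)$. So (4) equals $x(t)/x(\phi)$. By Theorem 1 this applies almost surely to $\xi$, and then to every nonzero $M_h\xi$. □

### 4.1 Flag varieties and earlier work

For a deterministic system with a known start state, $K$ is finite. Then $d=0$ and our automaton is finite. The compression in [1, 3] is therefore a compact encoding of the node. Our theorems describe the remaining, continuous part of the state. They do not bound the number of nodes in terms of $m$.

Several of our tools come from elsewhere.

- That limit sets of strongly irreducible, contracting semigroups of invertible matrices lie on flag varieties is central to the theory of random matrix products [11, 12].
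- The martingale argument in Lemma 2 follows Guivarc'h and Raugi [11] and resembles the purification of quantum trajectories [13]. Rank-one limits also govern the ergodicity of hidden Markov filters [14].
- Passing from singular matrices to groups through subspaces of fixed rank is a semigroup technique, used for example in [15].
- The rescaling in Theorem 2 is related to rigidity results for self-affine sets [16].
- Equation (6) is a form of the generalized minors of [17].

Using Lie theory to classify finite-dimensional filters was proposed by Brockett for diffusions [18]. To our knowledge, neither the decomposition for arbitrary finite POMDPs nor the passage from few core tests to a small linear update was known.

### 4.2 Mixing and Invertibility Remove the Automaton

Call a POMDP *invertible* if every $T_\sigma$ is invertible. Call it *mixing* if $T_h$ is entrywise positive for all sufficiently long $h$.

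For an example, take the rotate register of [1]. Let each bit flip independently with a small probability at every step, and let the sensor err with a small probability. This POMDP is invertible and mixing. From a known start its beliefs are products, so the $k$ e-tests that read the $k$ bits form a regular PSR.

**Theorem 4** *For a mixing, invertible POMDP with a regular PSR of $m$ tests, the model of Theorem 3 has one node. It is therefore specified by $O(|\mathcal A||\mathcal O|(m+1)^2)$ numbers. There are also a matrix $Z$ and a constant $\kappa$, depending on the POMDP, such that for every history $h$,*
$$\kappa^{-1}\le p(h)/\Delta(CA_hZ)\le\kappa.$$

**Proof** The space $V$ is a subquotient of $\mathbb R^{\mathcal S}$, so the $M_\sigma$ are invertible. We may take $w=\phi$. Then $V=V_1\oplus\dots\oplus V_c$, and words induce a transitive permutation group on the $c$ nodes.

Suppose $c>1$. A transitive group has on average one fixed point per element, so some word $h$ fixes no node. Then $M_h^s$ has trace zero whenever $s\equiv1\pmod{c!}$. But $T_h$ is primitive. If $r$ is its Perron root, $(M_h/r)^s$ converges to a nonzero projection, whose trace is positive. This contradiction shows that $c=1$.

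Mixing bounds the ratios between entries of $u(h)$, and between entries of $\pi^\top T_h$, uniformly over long $h$. So along a further subsequence in Lemma 2, the vectors $\pi^\top T_{h_s}/x_0(h_s)$ and $u(h_s)/x_0(h_s)$ converge to strictly positive vectors $b^\top$ and $u_*$. Let $Z$ represent the corresponding $\xi$. By (7),
$$\Delta(CA_hZ)=\eta(M_h\xi)=b^\top T_hu_*.$$
By the ratio bound this is within a constant factor of $p(h)$ for long $h$. For the finitely many short words, both quantities are positive. □

The classification also gives a simple certificate that no compression is possible.

**Corollary 1** *Suppose a mixing, invertible POMDP has a regular PSR with fewer than $N-1$ tests. Then the eigenvalues of every $T_h$ satisfy a resonance: some ratio $\alpha_i\alpha_j/(\alpha_k\alpha_l)$, with $\{i,j\}\ne\{k,l\}$ as multisets, is a root of unity. In particular, if $|\mathcal O|\ge2$, Lebesgue-almost every POMDP needs at least $N-1$ tests in any regular PSR.*

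**Proof** Here $\dim W=N$ and $d<N-1$, so $X$ is a proper subvariety. By Kostant's theorem, the orbit of a highest weight line is cut out by quadrics [19]. Choose a nonzero quadric that vanishes on $X$ and is an eigenvector of the torus. In weight coordinates it has at least two monomials, because $X$ is irreducible and lies in no hyperplane.

So two different pairs of weights have the same sum. The eigenvalues of every element of $H^\circ$ therefore satisfy a relation $\alpha_i\alpha_j=\alpha_k\alpha_l$. Some power of $M_h$ lies in $H^\circ$, and the eigenvalues of $M_h$ are among those of $T_h$.

For the last claim, almost every POMDP is mixing and invertible, and resonant matrices lie in countably many proper algebraic sets. □

### 4.3 The Number of Tests Bounds the Asymptotic Cost of Learning

A nonlinear PSR with $m$ tests involves unknown functions, so one might expect it to have arbitrarily many parameters. Lemma 6 says that in the mixing, invertible case each operator has at most $(m+1)^2$, the same as in a *linear* PSR with $m+1$ tests.

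A *predictor* assigns a distribution to the next observation, given the history and the action. Let $\hat p(h)$ be the product of the probabilities it assigns along $h$.

**Theorem 5** *For given $\mathcal A$ and $\mathcal O$ there is one predictor with the following property. For every mixing, invertible finite POMDP with a regular PSR of $m$ tests, and every history $h$ of length $L\ge1$,*
$$\log\frac{p(h)}{\hat p(h)}\le\big(|\mathcal A||\mathcal O|(m+1)^2+2\big)\log L+O(1).$$
*The last term depends on the POMDP but not on $h$ or $L$.*

**Proof** The group $H$ is defined over $\mathbb R$. So the $M_\sigma$ lie in the normalizer $\mathcal N\subseteq GL(V)$ of an absolutely irreducible real semisimple Lie algebra, and $\dim\mathcal N=\dim H\le(m+1)^2$. Up to choice of basis there are countably many such groups. List them, and give each a countable atlas of smooth charts with bounded domains.

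*The experts.* An expert specifies a listed group, a chart for each $\sigma$, a rational vector $x$, a rational functional $y$, and a horizon $L$. For each $\sigma$ it also specifies a matrix $M'_\sigma$ on the grid of mesh $1/L$ in that chart. Define
$$\omega(h)=|y(M'_hx)|\quad(|h|=L),\qquad \omega(h)=\max_a\sum_o\omega(hao)\quad(|h|<L).$$
The expert gives $o$ probability at least $\omega(hao)/\omega(h)$ wherever this ratio is defined. Elsewhere it predicts uniformly.

Our predictor is the Bayes mixture of these experts and the uniform predictor. The prior gives a fixed positive weight to each choice of group, charts, $x$ and $y$. It gives weight proportional to $L^{-2}$ to the horizon, and is uniform over grid points.

*One expert is accurate.* Choose the true group, and charts containing the $M_\sigma$. Fix $x$ close to $x_0$ and $y$ close to evaluation at $\phi$. For large $L$, choose grid points with $M'_\sigma-M_\sigma=O(1/L)$.

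Since $V$ is a subquotient of $\mathbb R^{\mathcal S}$, the $T_\sigma$ are block triangular in a suitable basis, with $M_\sigma$ as one diagonal block. Perturb that block alone. This gives real matrices $T'_\sigma=T_\sigma+O(1/L)$ with
$$y(M'_hx)=b^\top T'_hu',$$
where $b$ and $u'$ are fixed vectors close to $\pi$ and $\mathbf 1$, and hence positive.

Cut a word of length $L$ into pieces of bounded length whose matrices $T_v$ are positive. On each piece, $T'_v$ and $T_v$ agree entrywise within a factor $1+O(1/L)$. So $T'_h$ and $T_h$ agree entrywise within a constant factor. Using the ratio bound from Theorem 4, there is a constant $\kappa$ with
$$\kappa^{-1}p(h)\le\omega(h)\le\kappa p(h)\qquad(|h|=L).$$
Backward induction gives $\omega(\phi)\le\kappa$. The expert therefore assigns $h$ probability at least $p(h)/\kappa^2$. Its prior weight is $\Omega(L^{-2-|\Sigma|(m+1)^2})$. The uniform predictor covers the finitely many small $L$. □

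### 4.4 The List of Varieties is Exact

Call a connected Lie group $G\subseteq GL_N(\mathbb R)$ *admissible* if it is irreducible and contains a matrix with a simple, strictly dominant eigenvalue. Its linear span contains a rank-one matrix, so it is also irreducible on $\mathbb C^N$. Hence the Zariski closure of $\mathbb C^*G$ has a flag variety $X_G$.

Every variety $X$ in Theorem 1 has this form. Take for $G$ the identity component, in the ordinary topology, of the real matrices in $H$. It is Zariski dense in $H^\circ$ and contains a power of the element found in Lemma 3. The converse holds too, with equality in Theorem 2.

**Theorem 6** *For every admissible $G\subseteq GL_N(\mathbb R)$ there is a mixing, invertible POMDP with one action and $N$ states whose flag variety is $X_G$. Every linear PSR for it needs $N$ tests. Its smallest regular PSR has exactly $\dim X_G$ tests, which can be taken to be one-step s-tests.*

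**Proof** Let $g$ be a scalar multiple of an element of $G$ such that $g^\ell\to x_+\otimes y_+$, with $y_+(x_+)=1$. Then $[x_+]$ is a real point of $X_G$. The real points of $X_G$ form an analytic manifold of dimension $d=\dim X_G$.

Choose finitely many elements $g_o\in G$ near the identity, including the identity, and put $y_o=y_+g_o$. We require three things:

- Each $y_o(x_+)$ is positive.
- The $y_o$ span the dual space. This is possible by irreducibility and analyticity.
- The $g_o$ generate a Zariski dense subgroup. For this, include $\exp(aY)$ for $Y$ in a basis of the Lie algebra. For all but countably many $a$, its powers have the same Zariski closure as the one-parameter group.

Take a simplicial cone with $x_+$ in its interior, so narrow that every $y_o$ is positive on its nonzero points. For large $\ell$, the matrices $F_o=g^\ell g_o$ are close to $x_+\otimes y_o$. They are therefore entrywise positive in a basis of edges of the cone.

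Let $r$ and $\varepsilon$ be the Perron root and left Perron vector of $\sum_oF_o$, with $\varepsilon(x_+)=1$. Scale the basis so that $\varepsilon=\mathbf 1^\top$. Then $T_o=F_o^\top/r$ and $b_0=x_+$ define a mixing, invertible POMDP.

Up to scalars, the $F_o$ generate a group with the same Zariski closure as $G$. So they act irreducibly, the linear dimension is $N$, and the flag variety is $X_G$.

All reachable beliefs lie on $X_G$, and as $\ell\to\infty$ they approach $[x_+]$ uniformly. The prediction for $o$ at a point $x$ is $\varepsilon F_ox/\sum_{o'}\varepsilon F_{o'}x$. Near $[x_+]$ this converges, with its derivatives, to $y_o(x)/\sum_{o'}y_{o'}(x)$.

Since the $y_o$ span, some $d$ of these limiting functions form a chart of the real manifold at $[x_+]$. For large $\ell$, the corresponding $d$ predictions form an analytic chart on a fixed neighborhood, which contains the closure of the reachable beliefs. They are therefore a regular PSR. By Theorem 2 none is smaller. □

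Table 2 gives some of the resulting stochastic systems. The third and fourth rows come from simple groups, so their compression does not arise from independent components. The last row shows that no function of $m$ bounds $N$.

Table 2: Some systems supplied by Theorem 6.

| group and representation | variety | smallest linear PSR | smallest regular PSR |
|---|---|---|---|
| $SL_N$, standard | projective space | $N$ | $N-1$ |
| $SL_2^{\,k}$, tensor product | product of lines | $2^k$ | $k$ |
| $SL_{2k}$, $k$th exterior power | Grassmannian | $\binom{2k}{k}$ | $k^2$ |
| $\mathrm{Spin}(k,k)$, half-spin, $k\ge3$ | pure spinors | $2^{k-1}$ | $k(k-1)/2$ |
| $SL_2$, $k$th symmetric power | rational normal curve | $k+1$ | $1$ |

## 5 Conclusions and Future Work

In the steady state, the predictive state of any finite POMDP is almost surely a node of an automaton together with a point on a flag variety. A smooth or semialgebraic PSR with $m$ tests forces the variety to have dimension at most $m$, and this in turn yields a linear update by matrices of order $O(m)$. For mixing, invertible systems, few tests also mean few parameters and a small asymptotic cost of learning.

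Our results concern exact representations, and they are not algorithms. The normalizer in (4) is a limit, the predictor of Theorem 5 is inefficient, and our constants may depend on the number of hidden states. Natural next steps are to learn determinantal models efficiently and to decide whether systems with small approximate PSRs must be close to the ones classified here.

### References

[1] M. R. Rudary and S. Singh. A nonlinear predictive state representation. In *Advances in Neural Information Processing Systems 16*, 2003.

[2] M. L. Littman, R. S. Sutton, and S. Singh. Predictive representations of state. In *Advances in Neural Information Processing Systems 14*, 2001.

[3] R. L. Rivest and R. E. Schapire. Diversity-based inference of finite automata. *Journal of the ACM*, 41(3), 1994.

[4] S. Singh, M. R. James, and M. R. Rudary. Predictive state representations: A new theory for modeling dynamical systems. In *UAI*, 2004.

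[5] H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 12(6), 2000.

[6] M. Rudary, S. Singh, and D. Wingate. Predictive linear-Gaussian models of stochastic dynamical systems. In *UAI*, 2005.

[7] D. Wingate and S. Singh. Exponential family predictive representations of state. In *Advances in Neural Information Processing Systems 20*, 2007.

[8] A. Borel. *Linear Algebraic Groups*. Springer, second edition, 1991.

[9] N. Bourbaki. *Lie Groups and Lie Algebras*, Chapters 4–6 and 7–9. Springer, 2002 and 2005.

[10] D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Annals of Mathematical Statistics*, 33, 1962.

[11] Y. Guivarc'h and A. Raugi. Frontière de Furstenberg, propriétés de contraction et théorèmes de convergence. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 69, 1985.

[12] Y. Benoist and J.-F. Quint. *Random Walks on Reductive Groups*. Springer, 2016.

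[13] H. Maassen and B. Kümmerer. Purification of quantum trajectories. In *Dynamics & Stochastics*, IMS Lecture Notes 48, 2006.

[14] P. Chigansky and R. van Handel. A complete solution to Blackwell's unique ergodicity problem for hidden Markov chains. *Annals of Applied Probability*, 20, 2010.

[15] E. Hrushovski, J. Ouaknine, A. Pouly, and J. Worrell. Polynomial invariants for affine programs. In *LICS*, 2018.

[16] D.-J. Feng and A. Käenmäki. Self-affine sets in analytic curves and algebraic surfaces. *Annales Academiae Scientiarum Fennicae Mathematica*, 43, 2018.

[17] S. Fomin and A. Zelevinsky. Double Bruhat cells and total positivity. *Journal of the AMS*, 12, 1999.

[18] R. W. Brockett. Nonlinear systems and nonlinear estimation theory. In *Stochastic Systems: The Mathematics of Filtering and Identification and Applications*. Reidel, 1981.

[19] W. Lichtenstein. A system of quadrics describing the orbit of the highest weight vector. *Proceedings of the AMS*, 84, 1982.
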